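# Error bounds at almost every level for set-valued maps and applications to stability in set optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study error bounds for the lower level sets $[F\preceq_l A+tk_0]$ of a set-valued map $F$, where $k_0$ is interior to the ordering cone. On a bounded complete metric space, an error bound with a prescribed gauge holds at almost every feasible level $t$, for all $F$ and $A$, if and only if a series formed from the entropy numbers of the space converges. In particular, every set-valued map on $\mathbb R^n$ has, at almost every feasible level, Hölder error bounds of all exponents below $1/n$ on bounded sets. No continuity, convexity or slope condition is needed. The threshold $1/n$ cannot be raised for data of class $C^{n-1}$, nor for semialgebraic maps into $\mathbb R^m$ when $n,m\ge2$. For semialgebraic cone-semiconvex maps with compact values and compact $A$, the threshold is $1/\min\{n,n+m-4\}$, provided that $m\ge 2$ and this minimum is at least 3. As an application, the nonempty approximate solution sets of any set optimization problem on a bounded subset of $\mathbb R^n$ are Hölder stable at almost every tolerance.

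**Keywords** Set-valued map · set optimization · error bound · slope · entropy numbers · stability

## 1 Introduction

In Kuroiwa's approach to set optimization [20], the values of a map $F$ are compared as sets. A basic object is the lower level set $[F\preceq_l A]$, formed by the decisions whose value is at least as good as a target set $A$. An error bound estimates the distance to this set by the amount by which the target is missed.

The usual way to obtain an error bound is to keep a slope away from zero. See [2] for scalar functions, [19] for Hölder versions and [14] for coderivative criteria in set optimization. Ha [15] introduced a slope for set-valued maps and used it to derive a global error bound for $[F\preceq_l A]$. That slope vanishes at each local weak minimizer, so the criterion requires all such points to lie in the level set. This leaves open how often error bounds actually hold.

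For suitably structured data, an answer comes from theorems of Sard type, which exclude critical points at almost every level. They are available for stratifiable data [7, 18], finite semialgebraic systems [8], and selections of finite or compact countable families [3, 4, 16]. They are also known for distance functions in dimensions two and three [11, 12, 22]. Such theorems fail in general, as shown by Whitney [24] and, for distance functions in dimension four, by Ferry [11]. We know of no earlier result that gives error bounds at almost every level once they fail.

We show that error bounds survive at almost every level without any regularity of the data, and we determine how good they are.

- Theorem 1 gives a necessary and sufficient condition in terms of the entropy numbers of a bounded complete decision space. On bounded subsets of $\mathbb R^n$ it yields every Hölder exponent below $1/n$.
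- Theorem 2 deduces Hölder stability of level sets and of approximate solution sets on bounded subsets of $\mathbb R^n$, at almost every level or tolerance.
- Theorem 3 shows that data of class $C^{n-1}$ admit no better gauge than arbitrary data.
- Theorem 4 treats semialgebraic maps into $\mathbb R^m$ with arbitrary compact targets, for $n,m\ge2$. The threshold is still $1/n$. Under semiconvexity it becomes $1/N$, where $N=\min\{n,n+m-4\}$, whenever $N\ge3$. Whether these two thresholds are attained within their classes is not decided here.

Several of our tools have earlier sources. Counting values at each scale is in the spirit of Yomdin's quantitative Sard theory [25] and of the Khintchine–Jarník theorems. Functions built from digit expansions go back to [24, 13]. Sorting critical points by the size of the subdifferential follows [12, 22], and differentiating along strata follows [7, 8].

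Section 2 fixes the notation. Section 3 contains the general error bound and its converse. Section 4 deals with stability and with smooth data, and Section 5 with semialgebraic maps.

## 2 Preliminaries

Let $(X,d)$ be a nonempty metric space and $Y\neq\{0\}$ a Banach space with closed unit ball $\mathbb B$. Let $K\subset Y$ be a closed convex pointed cone with nonempty interior, and fix $k_0$ with $k_0+\mathbb B\subset K$. We write $d_H$ for the Hausdorff distance and $\mathcal H^s$ for the Hausdorff measure. For subsets of $Y$,

$$A\preceq_l B\iff B\subset A+K,\qquad A\prec_l B\iff B\subset A+\operatorname{int}K .$$

Given $F:X\rightrightarrows Y$ and a nonempty set $A\subset Y$, put

$$L_t:=\{x: F(x)\preceq_l A+tk_0\},\qquad R_t(x):=\sup_{a\in A}d\big(a+tk_0,F(x)+K\big).$$

The sets $L_t$ increase with $t$. We call $t$ *feasible* if $L_t\neq\emptyset$. The residual $R_t$ is the function $[g_{F,A+tk_0}]^+$ appearing in the error bounds of [15]. With $f(x):=\inf\{t:x\in L_t\}$, we have

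$$[f(x)-t]^+\le R_t(x)\le\|k_0\|\,[f(x)-t]^+. \tag{1}$$

Indeed, $R_t(x)<\varepsilon$ implies $x\in L_{t+\varepsilon}$ by the choice of $k_0$, and $x\in L_{t+\varepsilon}$ implies $R_t(x)\le\varepsilon\|k_0\|$.

By the problem *associated with* a function $u:X\to\mathbb R$ we mean $F(x)=\{u(x)k_0\}$ and $A=\{0\}$. In this case $f=u$ and $L_t=[u\le t]$. If $u$ is bounded and lower semicontinuous, then $F$ is $K$-bounded, $K$-upper semicontinuous and $K$-compact-valued, as required in [15].

**Definition 1** A *gauge* is a nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. A feasible level $t$ has a *$\psi$-error bound* on $S\subset X$ if, for some $c>0$,

$$c\,\psi\big(c\,d(x,L_t)\big)\le R_t(x)\qquad\forall x\in S .$$

For $\psi(r)=r^{1/\theta}$ this is the *Hölder error bound of exponent $\theta$*, namely $d(x,L_t)\le CR_t(x)^\theta$. We denote by $E_\psi(F,A)$ the set of feasible levels that have no $\psi$-error bound on $X$.

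For a bounded set $S\subset X$, the *entropy number* $e_k(S)$ is the infimum of the radii $r$ such that $k$ closed balls of radius $r$ in $X$ cover $S$. We write $e_k=e_k(X)$. For a ball of $\mathbb R^n$, $e_k$ is comparable to $k^{-1/n}$.

## 3 Error bounds at almost every level

**Theorem 1** *Let $X$ be bounded and complete, let $\psi$ be a gauge and let $0<s\le1$.*

*(i) If $\sum_k\psi(ce_k)^s<\infty$ for some $c>0$, then $\mathcal H^s(E_\psi(F,A))=0$ for every map $F$ and every nonempty set $A$.*

*(ii) If this series diverges for all $c>0$, then there is a lower semicontinuous $u:X\to[0,1]$ whose associated problem satisfies $E_\psi(F,A)\supset[0,1)$ when $s=1$, and $\mathcal H^s(E_\psi(F,A))=\infty$ when $s<1$.*

Part (i) rests on a property of monotone families of sets.

**Lemma 1** *Let $X$ be bounded, let $0<s\le1$ and suppose that $\Theta:=\sum_k\psi(3e_k)^s<\infty$. Let $(S_t)_{t\in\mathbb R}$ be an increasing family of subsets of $X$. For every $\lambda>0$ there is a union $T_\lambda$ of countably many intervals $I$, with $\sum|I|^s\le8\Theta\lambda^{-s}$, such that the following holds whenever $t\notin T_\lambda$ and $S_t\ne\emptyset$.*

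*(a) $S_{t'}\neq\emptyset$ for all $t'$ near $t$.*

*(b) If $S_{t'}\ne\emptyset$ and $x\in S_t\cup S_{t'}$, then $\psi\big(d(x,S_t\cap S_{t'})\big)\le\lambda|t-t'|$.*

*Proof* Put $\varepsilon_i=3e_{2^i}$ for $i\ge0$. Then $\varepsilon_0\ge\operatorname{diam}X$ and $\varepsilon_i\to0$. For $i\ge1$, cover $X$ by a family $\mathcal Q_i$ of at most $2^i$ sets of diameter at most $\varepsilon_i$. For $Q\in\mathcal Q_i$ let

$$\mu_Q:=\inf\{\tau:S_\tau\cap Q\ne\emptyset\}.$$

If $\mu_Q$ is finite, take the closed interval with center $\mu_Q$ and radius $\psi(\varepsilon_{i-1})/\lambda$. Let $T_\lambda$ be the union of these intervals. Cauchy condensation gives

$$\sum|I|^s\le2\lambda^{-s}\sum_{i\ge1}2^i\psi(3e_{2^{i-1}})^s\le8\Theta\lambda^{-s}.$$

The number $\inf\{\tau:S_\tau\ne\emptyset\}$ is one of the $\mu_Q$ with $Q\in\mathcal Q_1$. It therefore differs from $t$, which proves (a).

For (b), write $\{t,t'\}=\{t_1,t_2\}$ with $t_1<t_2$. Let $x\in S_{t_2}$ and $r:=d(x,S_{t_1})>0$. Choose $i\ge1$ with $\varepsilon_i<r\le\varepsilon_{i-1}$, and $Q\in\mathcal Q_i$ containing $x$. This set meets $S_{t_2}$ and misses $S_{t_1}$, so $t_1\le\mu_Q\le t_2$. Since $t\notin T_\lambda$,

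$$\psi(r)\le\psi(\varepsilon_{i-1})<\lambda|t-\mu_Q|\le\lambda|t-t'|.\qquad\square$$

*Proof of Theorem 1* (i) Apply Lemma 1 to $S_t=L_t$ and the gauge $r\mapsto\psi(cr/3)$. By (1), $x\in L_{t'}$ for every $t'>t+R_t(x)$. Hence every feasible $t\notin T_\lambda$ satisfies

$$\psi\big(c\,d(x,L_t)/3\big)\le\lambda R_t(x)\qquad\forall x\in X.$$

Thus $E_\psi(F,A)\subset\bigcap_\lambda T_\lambda$, and this set is $\mathcal H^s$-null.

(ii) Suppose first that $X$ is not compact. It then contains a sequence of points with mutual distances at least some $r>0$. Let $u$ enumerate the rationals of $[0,1)$ along this sequence and equal $1$ elsewhere. This function is lower semicontinuous. For each $t\in[0,1)$ there are points at distance at least $r$ from $L_t$ with arbitrarily small residual. So $E_\psi(F,A)\supset[0,1)$.

Now let $X$ be compact. Call a set $S$ *large* if $\sum_k\psi(ce_k(S))^s=\infty$ for all $c>0$. Since $e_{lk}(S_1\cup\dots\cup S_l)\le\max_ie_k(S_i)$, a finite cover of $X$ always has a large member. By compactness there is a point $z$ such that every closed ball centered at $z$ is large.

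For each integer $\nu\ge\max\{1,\psi(1)\}$ we choose a finite group of points in the closed ball $U$ with center $z$ and radius $\rho_\nu\le1/\nu$. Start with $p_0=z$. Let $p_j$ be a point of $U$ farthest from $\{p_0,\dots,p_{j-1}\}$, and let $r_j$ be its distance to that set. Then $0<e_j(U)\le r_j\le\rho_\nu$. Put

$$w_j:=\nu^{-1}\psi(r_j/\nu)\le1 .$$

The series $\sum w_j^s$ diverges. Stop at the first index $J$ with $w_1^s+\dots+w_J^s\ge1$, and require $\rho_{\nu+1}\le\frac12\min_{j\le J}r_j$.

Lay down consecutive intervals $I_1,\dots,I_J$, closed on the left and open on the right, starting at $0$ and with $|I_j|=w_j^s$. Let $B_j=[v_j-w_j,v_j)$ be concentric with $I_j$. The numbers $v_j$ increase with $j$. Define

$$u(p_j):=\min\{v_j,1\}\quad(1\le j\le J)$$

in every group, $u(z):=0$, and $u:=1$ elsewhere. The groups are disjoint and converge to $z$, so $u$ is lower semicontinuous.

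Let $t\in B_j\cap[0,1)$. The set $L_t$ contains $z$. Its other points are among $p_1,\dots,p_{j-1}$ or belong to other groups. Points of later groups are at distance at least $r_j-\rho_{\nu+1}\ge r_j/2$ from $p_j$. Points of earlier groups are at distance at least $2\rho_\nu$ from $z$, hence at least $r_j$ from $p_j$. Therefore

$$d(p_j,L_t)\ge r_j/2,\qquad R_t(p_j)\le\|k_0\|\,\nu^{-1}\psi(r_j/\nu).$$

Consequently $t\in E_\psi(F,A)$ whenever $t\in[0,1)$ lies in an interval $B_j$ for infinitely many $\nu$. For $s=1$ we have $B_j=I_j$, and every $t\in[0,1)$ has this property.

For $s<1$ we use the mass transference principle [6, Theorem 3]. It states that if intervals in $[0,1]$ have radii $\varrho_i\to0$, and almost every point of $[0,1]$ lies in infinitely many of the concentric intervals of radii $\varrho_i^s$, then the points lying in infinitely many of the original intervals form a set of infinite $\mathcal H^s$ measure. Since $(w_j/2)^s\ge|I_j|/2$, it applies to the intervals $B_j$ with $j<J$ from all groups. $\square$

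**Corollary 1** *Let $F:\mathbb R^n\rightrightarrows Y$ and $A\ne\emptyset$ be arbitrary. If*

$$\int_0^1\frac{\psi(r)}{r^{n+1}}\,dr<\infty, \tag{2}$$

*then almost every feasible level has a $\psi$-error bound on every bounded set. For $0<\theta<1/n$, the feasible levels at which the Hölder error bound of exponent $\theta$ fails on some bounded set have Hausdorff dimension at most $n\theta$.*

*Proof* Apply Theorem 1(i) to the restrictions of $F$ to the closed balls of integer radius about the origin. Restriction can only increase the distance to $L_t$. The series $\sum\psi(ck^{-1/n})$ converges exactly when (2) holds, and $\sum k^{-s/(n\theta)}$ converges for $s>n\theta$. $\square$

**Remark 1** (a) The estimate in Lemma 1 is uniform in the data. For $s=1$, the inequality $\psi(d(x,L_t))\le\lambda R_t(x)$ holds on $X$ at all feasible levels outside a set of measure at most $8\Theta/\lambda$. This bound does not depend on $F$, $A$, $Y$ or $K$.

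(b) The series $\sum e_k^\alpha$ converges when $\alpha$ exceeds the upper box dimension of $X$ and diverges when $\alpha$ is smaller. On a compact space, the threshold for Hölder exponents is thus the reciprocal of that dimension.

## 4 Stability of approximate solutions and the case of smooth data

Write $B\approx_\eta B'$ if $B\preceq_lB'+\eta k_0$ and $B'\preceq_lB+\eta k_0$. This holds, for instance, when $d_H(B,B')<\eta$. Write $F\approx_\eta F'$ if $F(x)\approx_\eta F'(x)$ for all $x$. The set of $\varepsilon$-approximate weak minimizers of $F$ is

$$\operatorname{Sol}_\varepsilon(F):=\{x\in X: F(x')+\varepsilon k_0\not\prec_lF(x)\ \ \forall x'\in X\}.$$

**Theorem 2** *Let $X\subset\mathbb R^n$ be bounded, let $F$ have nonempty values and let $0<\theta<1/n$.*

*(i) For almost every feasible $t$ there are $C,\eta_0>0$ such that*

$$d_H\big([F'\preceq_lA'+tk_0],\,L_t\big)\le C\eta^\theta$$

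*whenever $0<\eta\le\eta_0$, $F'\approx_\eta F$ and $A'\approx_\eta A$.*

*(ii) For almost every $\varepsilon>0$ with $\operatorname{Sol}_\varepsilon(F)\ne\emptyset$ there are $C,\eta_0>0$ such that*

$$d_H\big(\operatorname{Sol}_\varepsilon(F'),\operatorname{Sol}_\varepsilon(F)\big)\le C\eta^\theta$$

*whenever $0<\eta\le\eta_0$ and $F'\approx_\eta F$.*

*Proof* Transitivity of the set relations gives

$$L_{t-2\eta}\subset[F'\preceq_lA'+tk_0]\subset L_{t+2\eta},\qquad \operatorname{Sol}_{\varepsilon-2\eta}(F)\subset\operatorname{Sol}_\varepsilon(F')\subset\operatorname{Sol}_{\varepsilon+2\eta}(F).$$

Apply Lemma 1, with $s=1$ and $\psi(r)=r^{1/\theta}$, to the increasing families $L_t$ and $\operatorname{Sol}_\varepsilon(F)$. At almost every parameter under consideration, the outer sets in each chain are nonempty for small $\eta$. They also lie within Hausdorff distance $(2\lambda\eta)^\theta$ of the unperturbed set, for some $\lambda$. $\square$

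For a function of class $C^n$ on $\mathbb R^n$, the Morse–Sard theorem yields a linear error bound on bounded sets at almost every feasible level. With slightly less smoothness, condition (2) is already necessary.

**Theorem 3** *There is a function $u:\mathbb R^n\to\mathbb R$, of class $C^{n-1,\alpha}$ for all $\alpha<1$, with the following property. For every gauge $\psi$ that violates (2), almost every $t\in[0,1]$ is a feasible level of the associated problem without a $\psi$-error bound on $[0,1]^n$.*

*Proof* Let $J_\emptyset=[0,1]$, $\ell_0=1$ and $\ell_j=\frac13\ell_{j-1}(1-(j+1)^{-2})$, so that $\ell_j\ge3^{-j}/2$. For a word $\omega$ of length $j-1$ in the digits $0,1,2$, center an interval of length $\ell_j$ in each third of $J_\omega$. Call the middle one $J_{\omega0}$ and the other two $J_{\omega1}$ and $J_{\omega2}$.

For $|\omega|=j$, choose a smooth $\chi_\omega:\mathbb R\to[0,1]$ that equals $1$ on $J_\omega$, is supported in the open third containing $J_\omega$, and satisfies $|\chi_\omega^{(l)}|\le C_l(j^23^j)^l$. With $b=3^n$, put

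$$\beta:=\sum_{j\ge1}b^{-j}\sum_{|\omega|=j}\omega_j\chi_\omega,\qquad u(x):=\sum_{i=1}^n3^{i-1}\beta(x_i).$$

The $j$-th term of $\beta$ has $C^{n-1}$ norm $O(3^{-j}j^{2n})$ and $C^n$ norm $O(j^{2n})$. Interpolation gives the stated smoothness.

On $J_\omega$ we have $\beta\ge\sum_{l\le j}\omega_lb^{-l}$, with equality at the center. So $u$ attains its minimum over a product of $n$ intervals of generation $j$ at the center of that cube. These minimum values run through all of $b^{-j}\mathbb Z\cap[0,1)$.

If (2) fails, then $\sum_jb^j\psi(\eta3^{-j})=\infty$ for every $\eta>0$. We can therefore choose $\eta_j\to0$ such that $w_j:=\eta_j\psi(\eta_j3^{-j})$ satisfies $\sum b^jw_j=\infty$. By Philipp's theorem [21], if intervals $I_j\subset[0,1)$ have infinite total length, then for almost every $t$ the fractional part of $b^jt$ lies in $I_j$ infinitely often.

Thus, for almost every $t\in[0,1]$ and infinitely many $j$, there is a center $x_j$ of generation $j$ with $0<u(x_j)-t\le w_j$. At this point $d(x_j,L_t)\ge3^{-j}/4$ and $R_t(x_j)\le\|k_0\|w_j$. This excludes a $\psi$-error bound. $\square$

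**Remark 2** In this example every $t\in[0,1)$ is a limit from above of values of local minimizers, where the slope vanishes. No criterion that bounds the local slope from below outside $L_t$ applies at any of these levels. Corollary 1 applies at almost all of them.

## 5 The best exponents for semialgebraic maps

In this section $X=\mathbb R^n$ and $Y=\mathbb R^m$ with $n,m\ge2$, and $K$ is semialgebraic. All maps $F$ have nonempty compact values. Targets $A$ are compact, but need not be semialgebraic. Put

$$\varphi(x,y):=\min\{t:y+tk_0\in F(x)+K\}.$$

Then $f(x)=\max_{a\in A}\varphi(x,a)$ and $L_t=[f\le t]$.

**Definition 2** The map $F$ is *$K$-semiconvex* if on each ball of $\mathbb R^n\times\mathbb R^m$ the function $\varphi+C|\cdot|^2$ is convex for some $C$.

This class contains the $K$-convex maps. It also contains the maps $x\mapsto g(x)+D$ with $g$ of class $C^2$ and $D$ compact and convex.

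**Theorem 4** *Let $N:=\min\{n,n+m-4\}$.*

*(i) There are a semialgebraic $F$, a compact $A$ and a bounded set $\Omega$ such that almost every $t\in(0,1)$ is feasible and has no Hölder error bound on $\Omega$ of exponent greater than $1/n$.*

*(ii) Let $N\ge3$. If $F$ is semialgebraic and $K$-semiconvex and $A$ is any compact set, then almost every feasible level has Hölder error bounds of all exponents below $1/N$ on every bounded set.*

*(iii) Let $N\ge3$. There are a semialgebraic $K$-semiconvex $F$ with convex values, a compact convex $A$ and a bounded set $\Omega$ such that every $t\in[0,1)$ is feasible and has no Hölder error bound on $\Omega$ of exponent greater than $1/N$.*

We begin with three auxiliary results for part (ii). There $F$ is semialgebraic and $K$-semiconvex, and $\partial$ is the usual subdifferential of a semiconvex function. Put

$$G(x):=\{\xi:(\xi,\eta)\in\partial\varphi(x,a)\text{ for some }\eta\text{ and some }a\in A\text{ with }\varphi(x,a)=f(x)\}.$$

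The map $G$ is locally bounded and has closed graph. The function $f$ is locally semiconvex, and $\partial f(x)=\operatorname{conv}G(x)$ by the rule for maxima of convex functions [17, Chapter D]. Let

$$q:=n-N=\max\{4-m,0\}.$$

If $q\ge1$, then $q(m-1)=2$.

**Lemma 2** *Let $S\subset\mathbb R^2\times\mathbb R$. Suppose that for each $(z,t)\in S$ there is $C$ such that $t'-t\le C|z'-z|^2$ for all $(z',t')\in S$ near $(z,t)$. Then the projection of $S$ to the last coordinate is a null set.*

*Proof* Sort the points by the constant and by the size of the neighborhood. This splits $S$ into countably many pieces, on each of which $|t'-t|\le C|z'-z|^2$. By Whitney's extension theorem [23, Chapter VI], each piece lies in the graph of a $C^{1,1}$ function on $\mathbb R^2$, over critical points of that function. The critical values of such a function form a null set [5]. $\square$

**Lemma 3** *Let $q\ge1$. Let $T$ be the set of values $f(x)$ at the points $x$ where $0$ is a convex combination of $q$ elements of $G(x)$. Then $T$ is null.*

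*Proof* Let $\Lambda$ be the set of tuples $(x,t,(a_i,\xi_i,\eta_i,\lambda_i)_{i\le q})$ such that

$$\varphi(x,a_i)=t,\quad(\xi_i,\eta_i)\in\partial\varphi(x,a_i),\quad\lambda_i\ge0,\quad\sum\lambda_i=1,\quad\sum\lambda_i\xi_i=0 .$$

This set does not involve $A$ and is semialgebraic. Let $\pi$ send a tuple to $(a,t)$, where $a=(a_1,\dots,a_q)$. By [9, 4.8], $\Lambda$ is a finite union of $C^2$ manifolds $\Sigma$, each mapped submersively by $\pi$ onto a $C^2$ submanifold $M$.

Along a $C^1$ curve in $\Sigma$, the subgradient inequality, used in both directions of the parameter, gives $\dot t=\langle\xi_i,\dot x\rangle+\langle\eta_i,\dot a_i\rangle$ for each $i$. Hence $\dot t=\sum\lambda_i\langle\eta_i,\dot a_i\rangle$. For a fixed tuple of $\Sigma$, this identity therefore holds on the whole tangent space of $M$ at $(a,t)$. As $M$ is of class $C^2$,

$$t'-t\le\sum\lambda_i\langle\eta_i,a_i'-a_i\rangle+C\big(|a'-a|^2+|t'-t|^2\big)$$

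for $(a',t')\in M$ near $(a,t)$.

Let $S$ be the image under $\pi$ of the tuples of $\Sigma$ with $a_i\in A$ for all $i$ and $f(x)=t$. For $(a,t),(a',t')\in S$ we have $\varphi(x,a_i')\le\varphi(x,a_i)$. Semiconvexity gives $\langle\eta_i,a_i'-a_i\rangle\le C|a_i'-a_i|^2$. It follows that $t'-t\le C'|a'-a|^2$ for $(a',t')\in S$ near $(a,t)$.

Each such $a_i$ lies on the boundary of $A+K$. Otherwise $a_i-\varepsilon k_0\in\bar a+K$ for some $\bar a\in A$ and $\varepsilon>0$, and then $\varphi(x,\bar a)\ge\varphi(x,a_i)+\varepsilon$, which is impossible. This boundary is a Lipschitz graph over $k_0^\perp$. So $a$ is a Lipschitz function of its projection to $(k_0^\perp)^q\cong\mathbb R^2$, and Lemma 2 applies. $\square$

The next fact is known [1]. We include the short argument.

**Lemma 4** *Let $\Sigma_l$ be the set of $x$ with $|x|\le l$ such that $\partial f(x)$ contains a $q$-dimensional disc of radius $1/l$. Then $\Sigma_l$ is a finite union of Lipschitz images of bounded subsets of $\mathbb R^N$.*

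*Proof* Put $\varepsilon=1/l$. Split $\Sigma_l$ into finitely many classes, so that in each class the discs lie within Hausdorff distance $\varepsilon/4$ of one disc of radius $\varepsilon$ parallel to a $q$-dimensional subspace $V$. Let $x,x'$ be in one class and $h=x-x'$. Semiconvexity gives $\langle\xi-\xi',h\rangle\ge-C|h|^2$ for $\xi\in\partial f(x)$ and $\xi'\in\partial f(x')$. Choosing $\xi,\xi'$ near suitable opposite points of the disc, we get

$$2\varepsilon|P_Vh|\le\tfrac\varepsilon2|h|+C|h|^2 ,$$

where $P_V$ is the orthogonal projection. Thus $|P_Vh|\le|h|/2$ when $|h|\le\varepsilon/(2C)$. On subsets of a class with at most this diameter, the projection to $V^\perp$ has a Lipschitz inverse. $\square$

*Proof of Theorem 4(ii)* For $q=0$ this is Corollary 1, so let $q\ge1$. By Lemma 4, $\Sigma_l$ is covered by a family $\mathcal B_{l,j}$ of at most $C_l2^{jN}$ closed balls of radius $2^{-j}$. For $\alpha>N$, let $E_{l,\alpha}$ be the set of $t$ such that, for infinitely many $j$, some $B\in\mathcal B_{l,j}$ satisfies

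$$0<\min_Bf-t\le2^{-j\alpha}.$$

This set is null by the Borel–Cantelli lemma. Take a feasible $t$ outside $T$ and outside all $E_{l,\alpha}$ with $\alpha$ rational.

Suppose that the bound of exponent $1/\alpha$ fails on a bounded set, for some rational $\alpha>N$. By (1) there is a bounded sequence $(x_i)$ with $d_i:=d(x_i,L_t)>0$ and $(f(x_i)-t)/d_i^\alpha\to0$. Continuity of $f$ forces $d_i\to0$. Ekeland's principle [10], on the closed ball of radius $d_i$ about $x_i$, gives points $y_i$ with

$$|y_i-x_i|\le d_i/2,\qquad t<f(y_i)\le f(x_i),\qquad d(0,\partial f(y_i))\le\frac{2(f(x_i)-t)}{d_i}\to0 .$$

Along a subsequence, $y_i\to y$ and $G(y_i)\to G_\infty$ in the Hausdorff distance. Then $f(y)=t$, $G_\infty\subset G(y)$ and $0\in\operatorname{conv}G_\infty$. Since $t\notin T$, Carathéodory's theorem shows that $G_\infty$ contains $q+1$ affinely independent points. Hence $y_i\in\Sigma_l$ for some $l$ and all large $i$.

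Choose $j$ with $d_i/16<2^{-j}\le d_i/8$, and $B\in\mathcal B_{l,j}$ containing $y_i$. This ball lies within distance $3d_i/4$ of $x_i$, so it misses $L_t$. For large $i$,

$$0<\min_Bf-t\le f(x_i)-t\le(d_i/16)^\alpha<2^{-j\alpha}.$$

Thus $t\in E_{l,\alpha}$, a contradiction. Smaller exponents follow because $R_t$ is bounded on bounded sets. $\square$

**Remark 3** If $N\le2$, the same argument with $\alpha=1$ produces a critical point $y\in\Sigma_l$ with $f(y)=t$. The values at such points form a null set, by Lemma 4 and by Lemma 2 applied to $-f$. The error bound is then linear at almost every feasible level. This explains the restriction $N\ge3$.

Both examples are obtained through the following lemma.

**Lemma 5** *Let $\sigma:\mathbb R^n\times\mathbb R^{m-1}\to\mathbb R$ be semialgebraic, Lipschitz and compactly supported, and let $B\subset\mathbb R^{m-1}\times\mathbb R$ be nonempty and compact. There are a semialgebraic $F$ and a compact $A$ such that*

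$$f(x)=\max_{(w,c)\in B}[\sigma(x,w)-c].$$

*If $\sigma$ is of class $C^2$, one can take $F$ to be $K$-semiconvex with convex values, and $A$ to be convex.*

*Proof* In the general case put $\chi=0$. In the $C^2$ case put $\chi(w)=C\sqrt{1+|w|^2}$, with $C$ so large that $\sigma(x,\cdot)+\chi$ is convex for all $x$. Let $\ell>0$ be a common Lipschitz constant of the functions $\sigma(x,\cdot)+\chi$.

Let $V$ be the kernel of a linear functional that is positive on $K\setminus\{0\}$. Then

$$K=\{w+sk_0:w\in V,\ s\ge\kappa(w)\},$$

where $\kappa$ is sublinear, semialgebraic and positive off the origin. Identify $V$ linearly with $\mathbb R^{m-1}$, scaled so that $\kappa(w)\ge2\ell|w|$. Put

$$\phi(x,w):=\max\{\sigma(x,w)+\chi(w),\ \kappa(w)-C_1\}.$$

Take $C_1$ so large that the first term is the maximum whenever $(w,c)\in B$. For some $C_2$, the second term is the maximum whenever $|w|\ge C_2$. Let $C_3$ bound $\phi$ from above for $|w|\le C_2$, and set

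$$F(x):=\{w+sk_0:|w|\le C_2,\ \phi(x,w)\le s\le C_3\}.$$

We claim that $F(x)+K=\{w+sk_0:s\ge\phi(x,w)\}$. One inclusion follows from $\phi(x,w')\le\phi(x,w)+\kappa(w'-w)$. The other is clear for $|w|\le C_2$. For $|w|>C_2$ and $\lambda=C_2/|w|$, the point $w+\phi(x,w)k_0$ is the sum of $\lambda w+\phi(x,\lambda w)k_0\in F(x)$ and $(1-\lambda)(w+\kappa(w)k_0)\in K$. This proves the claim.

Hence $\varphi(x,w+sk_0)=\phi(x,w)-s$, and the set $A:=\{w+(c+\chi(w))k_0:(w,c)\in B\}$ gives the required $f$. In the $C^2$ case, $\varphi$ is locally semiconvex and is convex in its second argument. So $F$ has convex values, and replacing $A$ by its convex hull does not change $f$. $\square$

*Proof of Theorem 4(i)* Let $\mathcal C$ be the middle-thirds Cantor set, and let $\mathcal G_j$ be the set of midpoints of its $2^j$ gaps of length $3^{-j-1}$. For $j\ge1$, put $M=j!$ and $r=3^{-j}/(20nM)$, and define, with $l$ an integer,

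$$P_{1,j}:=\{lr:|l|\le nM\},\qquad P_{i,j}:=\{lr(1+M^{1-i}):0\le l<M\}\quad(2\le i\le n).$$

These sets lie in $[-3^{-j}/20,3^{-j}/20]$, and their sum contains $rM^{1-n}\mathbb Z\cap[0,Mr)$. The sets $Z_i:=\mathcal C\cup\bigcup_j(\mathcal G_j+P_{i,j})$ are compact. Each point of $\mathcal G_j+P_{i,j}$ is at distance at least $r$ from the rest of $Z_i$. Put

$$f^*(x):=\sum_ix_i+n\max_id(x_i,Z_i).$$

If $z_i\in\mathcal G_j+P_{i,j}$ for all $i$, then $z$ minimizes $f^*$ on the ball of radius $r/2$ about $z$, with value $\sum z_i$.

Sums of $n$ elements of $\mathcal G_j$ include $3^{-j}(2l+n/2)$ for all $0\le l<3^j$. For almost every $t\in(0,1)$, the number $3^jt$ lies in $n/2+[0,1/(40n)]$ modulo $2$ for infinitely many $j$, by [21]. For all large such $j$, there is a point $z$ as above with

$$0<f^*(z)-t\le(j!)^{-n},\qquad d(z,[f^*\le t])\ge\frac{3^{-j}}{40n\,j!}.$$

This excludes every exponent greater than $1/n$. Also $f^*(0)=0$.

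It remains to realize $f^*$ on $\Omega=[-1,2]^n$. Fix a unit vector $e\in\mathbb R^{m-1}$. Choose $\sigma$ as in Lemma 5 with

$$\sigma(x,(4i+v)e)=\sum_lx_l-n|v-x_i|\qquad(x\in\Omega,\ v\in[-1,2],\ 1\le i\le n).$$

Let $B$ consist of the pairs $((4i+v)e,\,-n\,d(v,Z_i))$. Since $d(\cdot,Z_i)$ is 1-Lipschitz, Lemma 5 gives $f=f^*$ on $\Omega$. $\square$

*Proof of Theorem 4(iii)* Put $p=N-2\ge1$ and

$$b_j:=10(23j)^2,\qquad\delta_j:=(b_1\cdots b_j)^{-1},\qquad r_j:=69^{-j}/j!,$$

so that $\delta_j=(9/10)^jr_j^2$.

*Step 1: three functions with plateaus.* Consider the digit sets

$$D_j^1=\{0,\dots,23j-1\},\qquad D_j^2=23j\,D^1_j,\qquad D_j^3=(23j)^2\{0,\dots,9\}.$$

Their sum is $\{0,\dots,b_j-1\}$. For each $\nu\in\{1,2,3\}$ we construct intervals indexed by words $\omega$ with $\omega_l\in D_l^\nu$, starting from $J_\emptyset=[0,1]$.

Given $\omega$ of length $j-1$, divide $J_\omega$ into $69j$ equal parts if $\nu\le2$, and into $23$ equal parts if $\nu=3$. There are at least $2|D_j^\nu|+3$ parts. Assign the first $|D_j^\nu|$ even-numbered parts to the words of length $j$ extending $\omega$, and call the next even-numbered part $I_\omega$. Let $\chi_\omega$ be the rescaled copy of a fixed smooth bump that equals $1$ on $J_\omega$ and is supported in the concentric open interval of twice the length. Put

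$$\beta_\nu:=\sum_{j\ge1}\delta_j\sum_{|\omega|=j}\omega_j\chi_\omega .$$

Intervals of generation $j$ have length at least $r_j$. So the $j$-th term has $C^2$ norm $O(b_j(9/10)^j)$, and $\beta_\nu\in C^2$.

The intervals $I_\omega$ are pairwise disjoint. For $|\omega|=j$, the length of $I_\omega$ is $r_{j+1}$ if $\nu\le2$ and $23^{-j-1}$ if $\nu=3$. On $I_\omega$ the function $\beta_\nu$ equals $c_\omega:=\sum_{l\le j}\omega_l\delta_l$. The sums of three such values, one for each $\nu$, run through $\delta_j\mathbb Z\cap[0,1)$.

*Step 2: a lattice of local minima.* Put $P=2p+6$. Let $\zeta$ be smooth, equal to $1$ on $[-p-2,p+2]$ and supported in $(-p-3,p+3)$. For $M=j!$ define

$$\tau_{i,j}(s):=\sum_{l=0}^{M-1}\big(s-Pl+(p+1)lM^{-i}\big)\zeta(s-Pl)\quad(1\le i\le p),$$

$$\tau_{0,j}(s):=-\sum_{l=0}^{pM}(s-Pl)\,\zeta(s-Pl).$$

These functions have $C^2$ norms bounded independently of $j$, and they vanish for $|s|\ge P(pM+1)$.

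Take $l_1,\dots,l_p\in\{0,\dots,M-1\}$, and put $\mu=\sum l_iM^{-i}$ and $s_i^*=Pl_i+\mu-(p+1)l_iM^{-i}$. Consider the $p+1$ numbers

$$\tau_{1,j}(s_1),\ \dots,\ \tau_{p,j}(s_p),\ \tau_{0,j}(s_1+\dots+s_p).$$

At $s=s^*$ they all equal $\mu$. When $\max_i|s_i-s_i^*|\le1$, the relevant cutoffs equal $1$ and their sum is $(p+1)\mu$. Their maximum is therefore minimized on this cube at $s^*$, with value $\mu$. The values $\mu$ run through $M^{-p}\mathbb Z\cap[0,1)$.

*Step 3: inserting the lattices.* Since $j!\,r_j=69^{-j}$, there is $j_0$ such that $P(p\,j!+1)r_j<23^{-j-1}/2$ for $j\ge j_0$. For the words of the third scheme, let $z_\omega$ be the center of $I_\omega$. Put

$$\gamma_i(v):=\beta_3(v)+\sum_{j\ge j_0}\delta_j\sum_{|\omega|=j}\tau_{i,j}\Big(\frac{p_i(v-z_\omega)}{r_j}\Big),$$

where $p_0=p$ and $p_i=1$ for $1\le i\le p$. Each added term is supported in its interval $I_\omega$ and has $C^2$ norm $O((9/10)^j)$. So $\gamma_i\in C^2$. On $\mathbb R^p$ and $\mathbb R^N$, respectively, define

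$$H(v):=\max\Big\{\gamma_0\Big(\frac{v_1+\dots+v_p}{p}\Big),\gamma_1(v_1),\dots,\gamma_p(v_p)\Big\},$$

$$\Phi(u_1,u_2,v):=\beta_1(u_1)+\beta_2(u_2)+H(v).$$

Take $u_1,u_2$ to be centers of plateaus indexed by words of length $j$, and $v_i=z_\omega+r_js_i^*$ with $|\omega|=j$. Steps 1 and 2 give the following property.

$(*)$ For $j\ge j_0$, every number in $\delta_j(j!)^{-p}\mathbb Z\cap[0,1)$ is the value at a point that minimizes the function on the ball of radius $r_{j+1}/2$ about it. All these points lie in a fixed bounded set.

*Step 4: passing to $\mathbb R^n$.* Recall that $n=N+q$. Define

$$f^*:=\begin{cases}\Phi & \text{if } m\ge4,\\ \max\{2\beta_1(u_1)+2\beta_2(u_2)+z,\ 2H(v)-z\} & \text{if } m=3,\\ \max\{3\beta_1(u_1)+z_1,\ 3\beta_2(u_2)+z_2,\ 3H(v)-z_1-z_2\} & \text{if } m=2.\end{cases}$$

Averaging the entries shows that $f^*\ge\Phi$. Equality holds for a bounded choice of the additional variables. Thus $f^*$ also satisfies $(*)$. Let $\Omega$ be a closed ball containing the unit neighborhoods of all the points in $(*)$.

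In each case $f^*(x)=\max_i[\ell_i(x)+\Psi_i(\Pi_ix)]$, with finitely many linear forms $\ell_i$, linear maps $\Pi_i:\mathbb R^n\to\mathbb R^{m-1}$ and $C^2$ functions $\Psi_i$. For large $C$, the function $\Psi_i+C|\cdot|^2$ is convex on a ball containing $\Pi_i\Omega$. There it is the maximum of its tangent affine functions $y\mapsto\langle w,y\rangle-c$, with $(w,c)$ in a compact set $B_i$.

Choose vectors $w_i$ such that the sets $B_i+(w_i,0)$ project into disjoint closed balls $U_i\subset\mathbb R^{m-1}$, and let $B$ be the union of these sets. Using piecewise polynomial cutoffs, choose a compactly supported semialgebraic $C^2$ function $\sigma$ with

$$\sigma(x,w)=\ell_i(x)-C|\Pi_ix|^2+\langle w-w_i,\Pi_ix\rangle\qquad\text{on }\Omega\times U_i .$$

Lemma 5 provides $F$ and $A$ of the required kind with $f=f^*$ on $\Omega$.

*Step 5: failure of the error bound.* By $(*)$ the value $0$ is attained, so each $t\in[0,1)$ is feasible. Moreover $\delta_j(j!)^{-p}\le(j!)^{-N}$. For all large $j$, $(*)$ and (1) therefore give $x_j\in\Omega$ with

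$$R_t(x_j)\le\|k_0\|(j!)^{-N},\qquad d(x_j,L_t)\ge\frac{69^{-j-1}}{2(j+1)!}.$$

If $\theta>1/N$, then $d(x_j,L_t)/R_t(x_j)^\theta\to\infty$. $\square$
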